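\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\title{\textbf{An Approximation Scheme for the Multiple Drone-Delivery Scheduling Problem (MDSP) on Planar and Hyperfinite Routes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the Multiple Drone-Delivery Scheduling Problem (MDSP), $m$ identical drones with limited batteries fly deliveries from a truck at prescribed times, and the goal is to maximize the total reward. \cite{anupam23} raised the question of a polynomial-time approximation scheme (PTAS). We give a randomized PTAS for instances whose \emph{route graph}, the truck's path together with one edge per flight, is planar. Costs, rewards and the number of drones are arbitrary, and no extra drone or battery capacity is used. The scheme extends to every class in which the route graphs of all subinstances are uniformly hyperfinite. This covers route graphs excluding a fixed minor, and multiple knapsack with equal capacities and a proper interval conflict graph. We also give a randomized PTAS for unit-cost MDSP with any route graph and any number of drones.
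\end{abstract}

\section{Introduction}

A truck on a fixed route can serve as a moving base for delivery drones. Each delivery occupies a drone for a known time interval and uses part of its battery. \cite{sorbelli22} formalized the choice of the most rewarding deliveries as MDSP and proved it NP-hard.

\cite{jana22} gave a fully polynomial scheme (FPTAS) for one drone, and a $\frac14$-approximation when the maximum degree of the conflict graph is at most $m$. Under the same assumption, \cite{anupam23} reached $\frac13$. They also solved the unit-cost variant for constant $m$, and proposed the search for a PTAS. The best general guarantee we know of is $1-1/e$, which follows from the one-drone FPTAS and the framework of \cite{fleischer11}; see \cite{doron23} for this argument with conflicts.

Without conflicts, MDSP is the multiple knapsack problem, which has a PTAS \citep{kellerer99,chekuri00}. With conflicts, the closest schemes we know of minimize the number of bins, for conflict graphs that have bounded degeneracy \citep{jansen99} or are disjoint unions of cliques \citep{doron21}. Recent work on drones also concerns this minimization version \citep{jana26}.

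In this paper, we work with the map of the instance, which consists of the truck's path and the flights that leave and rejoin it. We obtain a randomized PTAS whenever this graph, and the graph of every subinstance, breaks into pieces of bounded size after a small fraction of its vertices is deleted. This holds if the map is planar. It also holds if each flight is crossed a bounded number of times and the truck crosses its own path a bounded number of times. Whatever the geometry, it holds if flights return in the order in which they leave. The conflict graph may be dense: the last case gives all proper interval graphs, which have unbounded treewidth and even unbounded clique-width \citep{golumbic00}.

The main difficulty comes from drones whose batteries are filled almost exactly by a few jobs, since those costs cannot be rounded. We examine the wait between two consecutive such jobs. If the wait is long, it can usually be made to share a moment with the waits of many other drones. Those drones can then exchange the rest of their schedules in order of energy used. If the wait is short, the two jobs are close in the route graph and usually lie in one small piece of it. A linear program (LP) can describe the joint choices in such a piece exactly. An averaging argument disposes of the waits of intermediate length.

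Section~\ref{sec:2} defines the problem and the route graph. Section~\ref{sec:3} presents the scheme (Theorem~\ref{thm:main}). Section~\ref{sec:4} treats unit costs on arbitrary routes (Theorem~\ref{thm:unit}), and Section~\ref{sec:5} concludes.

\section{Problem Definition}
\label{sec:2}

There are $n$ jobs and $m\le n$ drones, each with battery capacity $B$. Job $j$ has an interval $I_j$ from its launch $t_j^L$ to its landing $t_j^R$, a rational cost $c_j\in[0,B]$, and a rational reward $p_j\ge0$. We write $\W(S)$ and $\Pf(S)$ for the total cost and reward of a set $S$.
\begin{itemize}
\item A set of jobs is \emph{compatible} if its intervals are pairwise disjoint.
\item An \emph{assignment} is a compatible set $S$ with $\W(S)\le B$.
\item A \emph{solution} is a family of at most $m$ disjoint assignments. The largest total reward of a solution is $\OPT$.
\end{itemize}
We normalize $B=1$. We assume that ties between endpoints have been broken without changing the conflicts. The endpoints, which we call \emph{events}, are then $1,\dots,2n$, and $I_j=\{t_j^L,\dots,t_j^R\}$.

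\begin{define}[Route graph]
For a set $J$ of jobs, the vertices of $G(J)$ are the $2|J|$ events of $J$. They are joined by a path in time order, and each $j\in J$ adds a flight edge $t_j^Lt_j^R$. The route graph $G$ of the instance is obtained by taking all jobs.
\end{define}

The next definition adapts the notion of hyperfinite graphs \citep{elek07}.

\begin{define}[Hyperfinite instance]
Let $f:\mathbb N\to\mathbb N$. An instance is $f$-hyperfinite if, for every set $J$ of jobs and every integer $q\ge1$, one can delete at most $|J|/q$ vertices of $G(J)$ so that each remaining component has at most $f(q)$ vertices.
\end{define}

\begin{lemma}\label{lem:classes}
For every $\kappa\ge5$ there is an $f$ such that each of the following conditions makes an instance $f$-hyperfinite.
\begin{enumerate}[label=(\alph*),nosep]
\item $G$ has no $K_\kappa$ minor. This includes planar $G$.
\item $G$ has a drawing in the plane in which each flight takes part in at most $\kappa$ crossings and the path crosses itself at most $\kappa$ times.
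\item Jobs land in the order in which they are launched.
\item Any two intervals are disjoint or nested.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard consequence of the separator theorems of \cite{lipton80} and \cite{alon90}: for each $\delta\in(0,1)$, deleting at most a $\delta$ fraction of the vertices of a $K_\kappa$-minor-free graph leaves components of size $O_\kappa(\delta^{-2})$. Each $G(J)$ is a minor of $G$, so (a) follows.

In (b), the inherited drawing of $G(J)$ has at most $2\kappa|J|$ crossings. Make each crossing a vertex and apply the planar case with $\delta=1/((4+4\kappa)q)$. In place of each deleted crossing, delete one end of each of its two edges.

In (c), $G$ is planar, by the spiral drawing used for queue layouts \citep{heath92}. Put $s_0=\frac12$. Let $s_{i+1}$ be the first landing of a job launched after $s_i$, minus $\frac12$, or $\infty$ if there is no such job. A job launched in $(s_i,s_{i+1})$ lands in $(s_{i+1},s_{i+2})$. Draw the path as a spiral with one turn for each of these periods. The flights join consecutive turns and preserve order, so they need not cross. In (d), $G$ is planar because all flights can be drawn on one side of the path.
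\end{proof}

\section{An Approximation Scheme for MDSP on Hyperfinite Routes}
\label{sec:3}

Fix $f$ and $\eps=1/k$, where $k\ge10$ is an integer, and set
\[
R=k3^k,\qquad \nu=2Rk,\qquad K=(k+1)2^\nu+1,\qquad \Lambda=2k^5-k^3 .
\]
A \emph{constant} depends only on $\eps$ and $f$, and so does the function hidden in an $o(m)$ term. We let $m_0$ be a sufficiently large constant.

Like \cite{anupam23}, we first build more than $m$ assignments and then keep the best $m$. In our construction the expected surplus is only $O(\eps m)$.

\subsection{Heads, Tails and Plans}

\begin{lemma}\label{lem:split}
Some solution of reward at least $(1-\eps)\OPT$ has each assignment $S$ partitioned into a head $H$ and a tail $T$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $|H|\le R$;
\item $\W(H)+(1+\eps)\W(T)\le1$;
\item every set of at most $2|H|$ jobs of $T$ has reward at most $\eps\Pf(S)$.
\end{enumerate}
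\end{lemma}

\begin{proof}
Rank the jobs of each optimal assignment by non-increasing cost. For some $a\in\{1,\dots,k\}$, deleting all jobs of rank congruent to $a$ modulo $k$ loses at most $\eps\OPT$. Let $H$ consist of the survivors of rank at most $k$, and $T$ of the other survivors. The deleted job of rank $a+ik$ costs at least as much as each job of rank $(i+1)k+1,\dots,(i+2)k$. The deleted cost is therefore at least $\eps\W(T)$, which gives (ii).

While some set violates (iii), move it from $T$ to $H$. This preserves (ii) and at most triples $|H|$. It happens fewer than $k$ times, so (i) holds.
\end{proof}

This already handles small fleets, through a dynamic program with the same kind of states as that of \cite{anupam23}.

\begin{lemma}\label{lem:small}
If $m\le m_0$, a solution of reward at least $(1-\eps)\OPT$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Enumerate the heads $H_1,\dots,H_m$ of Lemma~\ref{lem:split}, and put $r_i=1-\W(H_i)$. Drone $i$ may take further jobs that lie in no head and are compatible with $H_i$. Round their costs for drone $i$ up to multiples of $\eps r_i/(2n)$. If $r_i=0$, allow only jobs of cost zero. The tail of drone $i$ still fits, because $r_i/(1+\eps)+\eps r_i/2\le r_i$.

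Process the jobs in launch order, recording for each drone the last landing and the rounded cost of its tail. There are $O(kn^2)^m$ states per job, and we keep the largest reward for each.
\end{proof}

From now on $m>m_0$.

\begin{define}[Type]
A type $\tau$ consists of a set $F_\tau$ of events and a reserve $r_\tau\in[0,1]$. A $\tau$-head is a compatible set of cost at most $1-r_\tau$ whose intervals avoid $F_\tau$. A $\tau$-tail is a compatible set of cost at most $r_\tau$ whose intervals lie in $F_\tau$. It is loose if its cost is at most $(1-\eps^2)r_\tau$.
\end{define}

The union of any $\tau$-head and any $\tau$-tail is an assignment.

\begin{define}[Plan]
A plan consists of a division of the events into at most $\nu$ intervals, called cells, and a list of at most $K$ types with integer multiplicities $m_\tau\ge0$. Each $F_\tau$ is a union of cells. Each $r_\tau$ equals $1$ or $i\eps c_j/2$ for some job $j$ and integer $0\le i\le4kn$. Finally, $\sum_\tau m_\tau\le(1+7\eps)m\le2m$.
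\end{define}

There are polynomially many plans.

\begin{lemma}\label{lem:plan}
For some plan, there are disjoint assignments of total reward at least $(1-2\eps)\OPT$, with $m_\tau$ assignments for each type $\tau$. Each of these is the union of a $\tau$-head with at most $R$ jobs and a loose $\tau$-tail.
\end{lemma}

\begin{proof}
Start from Lemma~\ref{lem:split}. Let $\tau_0$ be the type with all events and reserve $1$. An assignment with $\W(T)\ge\eps$ costs at most $1-\eps^2$ by (ii). We regard all of it as a loose $\tau_0$-tail, with an empty head. It remains to treat the drones with $\W(T)<\eps$.

\emph{Separating heads from tails in time.} The heads have at most $2Rm$ events. Choose at most $\nu$ cells, each containing at most $\lceil\eps m\rceil$ of them. For each drone, let $F$ be the union of the cells that meet none of its head intervals. We remove its tail jobs that do not lie in $F$, in two ways.

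First, consider such jobs that are not contained in a single cell. Each of them crosses the left boundary of the cell where some head job is launched, or the right boundary of the cell where some head job lands. There are at most $2|H|$ of them, and we delete them. By (iii), the total loss is at most $\eps\OPT$.

Second, we set aside the jobs contained in a single cell. That cell contains an event of the drone's head. Hence, over all drones, at most $\lceil\eps m\rceil$ of these jobs overlap at any time, and they split into that many compatible sets. Their total cost is at most $\eps m$, and each costs less than $\eps$. Cut each compatible set greedily into pieces of cost at most $\frac12$, all but the last costing at least $\frac14$. This gives at most $\lceil\eps m\rceil+4\eps m$ new loose $\tau_0$-tails.

\emph{Reducing the number of reserves.} We use linear grouping \citep{vega81}. For each of the at most $2^\nu$ sets $F$, sort its drones by non-increasing tail cost. Cut the list into groups of size $\lceil\eps m/2^\nu\rceil$, the last possibly smaller. There are at most $K-1$ groups in all. Move the tails of each first group to new drones of type $\tau_0$, which adds at most $\eps m+2^\nu$ drones. Move the tails of every other group to distinct drones of the preceding group.

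Let $w$ be the smallest tail cost in a group before this shift. Its new tails cost at most $w$, and its heads cost at most $1-(1+\eps)w$. Since $1/(1+\eps/2)\le1-\eps^2$, any reserve in $[(1+\eps/2)w,(1+\eps)w]$ works for the group. If $w=0$, this reserve is permitted. Otherwise $c_j\le w\le nc_j$ for some $j$, so the range contains a permitted multiple of $\eps c_j/2$.

The number of assignments is at most $m+6\eps m+2^\nu+1\le(1+7\eps)m$.
\end{proof}

\subsection{Splitting the Route into Regions}

An LP solution may spread its weight over far more than $m$ jobs, so we need a weighted form of hyperfiniteness. This is the only place where the assumption on the route is used.

\begin{lemma}\label{lem:regions}
For each $\delta\in(0,1)$ there is an integer $s(\delta)$, depending only on $\delta$ and $f$, with the following property. In an $f$-hyperfinite instance, give both events of each job $j$ a weight $x_j\ge0$. Suppose the events are divided into $N$ nonempty intervals, called slots, each of weight at most $2$. Then, in polynomial time for fixed $\delta$, we can partition the slots into regions of at most $s(\delta)$ slots so that:
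\begin{enumerate}[label=(\roman*),nosep]
\item at most $\delta N$ pairs of consecutive slots lie in different regions;
\item the jobs whose two events lie in different regions have $\sum x_j\le3\delta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct slots $u,v$, let $w_{uv}$ be the sum of $x_j$ over jobs with one event in each. Then $\sum_vw_{uv}\le2$. Put $D=4/\delta$, $\lambda=\max(3,f(6))$ and $\theta=1/(\lambda(2D)^\lambda)$. Call a pair \emph{thin} if $w_{uv}<\theta$, and \emph{thick} otherwise.

\emph{The thin pairs have total weight at most $\delta N$.} Suppose not. We use Erd\H{o}s's deletion method. Keep each thin pair independently with probability $Dw_{uv}$. In expectation, more than $4N$ pairs are kept, and they form at most
\[
\sum_{i=3}^{\lambda}N(2D)^{i-1}D\theta\le N
\]
cycles of length at most $\lambda$. So there is a set of exactly $3N$ pairs of positive weight that contains no such cycle. Let $J$ contain one job joining each of these pairs.

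Delete at most $N/2$ vertices of $G(J)$ to leave components of size at most $\lambda$. The surviving vertices form at most $3N/2$ \emph{runs}, where a run is a maximal surviving stretch of the path of $G(J)$ within one slot. At least $5N/2$ flights survive, so some of them form a cycle on the runs. This cycle lies in one component and thus uses at most $\lambda$ flights. On the slots it gives a closed walk with distinct edges, which contains a cycle of length at most $\lambda$. This is a contradiction.

\emph{Finding the regions.} Let $\Gamma$ be the graph on the slots whose edges are the thick pairs and the consecutive pairs. Its degrees are at most $d=\lceil2/\theta\rceil+2$. Set $q=\lceil2d^2/\delta\rceil$ and $s(\delta)=\max(1,f(q))$.

Take any nonempty set $A$ of slots. Let $J$ contain one job with an event in each slot of $A$, and one job joining each thick pair within $A$. Then $|J|\le d|A|$. Apply hyperfiniteness to $J$ and $q$, and let $X\subseteq A$ be the slots that contain a deleted vertex. We have $|X|\le\delta|A|/(2d)$. The events of $J$ in one component of $\Gamma[A\setminus X]$ remain connected in $G(J)$, so the component has at most $s(\delta)$ slots.

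These components and the single slots of $X$ partition $A$ and cut at most $\delta|A|/2$ edges. Hence some nonempty $A'\subseteq A$ with $|A'|\le s(\delta)$ has at most $\delta|A'|$ edges to $A\setminus A'$. Starting with all slots, find such a set by enumeration, make it a region, and repeat on the rest. At most $\delta N$ edges of $\Gamma$ are cut, which gives (i). Each has weight at most $2$, and adding the thin pairs gives (ii).
\end{proof}

We now fix the scales that will distinguish short waits from long ones. Put $L_0=1$ and, for $0\le i<kR^2$,
\begin{equation}\label{eq:scales}
\delta_i=\frac{\eps}{R^2L_i},\qquad C_i=k\,s(\delta_i),\qquad L_{i+1}=L_i+10KC_i(Rk)^3 .
\end{equation}
Let $C=\max_iC_i$. All of these are constants.

\subsection{The Linear Program}

Fix a plan. The LP has the following nonnegative variables.

\emph{Heads.} There is a variable $y_h$, called the \emph{mass} of $h$, for each type $\tau$ and each nonempty $\tau$-head $h$ with at most $R$ jobs. The type is part of $h$. Put $x_j=\sum_{h\ni j}y_h$.

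\emph{Local distributions.} For each set $Q$ of at most $C$ jobs, there is a probability distribution $\mu_Q$ on collections of pairwise job-disjoint heads that all meet $Q$. Such a collection has at most $C$ members. This is a lift in the style of \cite{sherali90}; see \cite{romero19} for the use of such lifts on graph classes that decompose well.

\emph{Tails.} Job $j$ is \emph{eligible} for $\tau$ if $I_j\subseteq F_\tau$ and $c_j\le r_\tau$. Its scaled cost is $a_{\tau j}=2k^5c_j/r_\tau$, or $0$ if $r_\tau=0$. Let $\xi_{\tau j}\in\{\lfloor a_{\tau j}\rfloor,\lceil a_{\tau j}\rceil\}$ be independent random variables with mean $a_{\tau j}$. (Similar mean-preserving rounding is used in stochastic packing; see \citealp{li13}.) Then
\begin{equation}\label{eq:xi}
\operatorname{Var}\xi_{\tau j}\le a_{\tau j},\qquad \Pr[\xi_{\tau j}>0]\le a_{\tau j}.
\end{equation}
We track the energy used by a tail with a \emph{level} in $\{0,\dots,\Lambda\}$, which job $j$ raises by $\xi_{\tau j}$. For eligible $j$ and $\ell+\lceil a_{\tau j}\rceil\le\Lambda$, the variable $z_{\tau j\ell}$ represents launching $j$ from level $\ell$. Terms with other indices are zero.

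Put $v_j=x_j+\sum_{\tau,\ell}z_{\tau j\ell}$. The LP maximizes $\sum_jp_jv_j$ subject to
\begin{align}
&v_j\le1 &&\forall j,\label{lp:job}\\
&\textstyle\sum_{h\text{ of type }\tau}y_h\le m_\tau &&\forall\tau,\label{lp:heads}\\
&\textstyle\Pr_{\mathcal H\sim\mu_Q}[h\in\mathcal H]=y_h &&\forall Q,\ h\cap Q\neq\varnothing,\label{lp:local}\\
&\textstyle\sum_{j,\ell}a_{\tau j}z_{\tau j\ell}\le\Lambda m_\tau,\qquad \sum_{j:\,t\in I_j}\sum_\ell z_{\tau j\ell}\le m_\tau &&\forall\tau,t,\label{lp:load}\\
&\sum_{j:\,t_j^L\le t}z_{\tau j\ell}\le m_\tau\mathbf 1_{\ell=0}+\sum_{j:\,t_j^R\le t}\sum_{\ell'}z_{\tau j\ell'}\Pr[\xi_{\tau j}=\ell-\ell'] &&\forall\tau,t,\ell.\label{lp:flow}
\end{align}

\begin{lemma}\label{lem:lp}
For some plan, the LP has value at least $(1-4\eps)\OPT$.
\end{lemma}

\begin{proof}
Take the assignments of Lemma~\ref{lem:plan}. Give their nonempty heads mass $1$, and let $\mu_Q$ be concentrated on the collection of those that meet $Q$.

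Run each $\tau$-tail in time order from level $0$. At level $\ell$, launch the next job $j$ if $\ell+\lceil a_{\tau j}\rceil\le\Lambda$, and otherwise stop. Let $z_{\tau j\ell}$ be the probability that $j$ is launched from level $\ell$. This event is independent of $\xi_{\tau j}$. In every run, the launches from a level never outnumber the initial tails at that level plus the landings into it. Taking expectations gives \eqref{lp:flow}. The other constraints are immediate.

A loose tail has scaled cost at most $2k^5-2k^3=\Lambda-k^3$. By \eqref{eq:xi} and Chebyshev's inequality, its $\xi$ values sum to $\Lambda$ or more with probability at most $2k^5/k^6=2\eps$. Otherwise all its jobs are launched. The LP value is thus at least $(1-2\eps)^2\OPT$.
\end{proof}

\subsection{Algorithm Description}

Algorithm~\ref{alg:1} gives the outline, and the four rounding steps follow it.

\begin{algorithm}[h]
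\caption{ApproximationSchemeMDSP}\label{alg:1}
\begin{algorithmic}[1]
\State If $m\le m_0$, return the solution of Lemma~\ref{lem:small}
\State Solve the LP of every plan and keep a plan and LP solution of largest value
\State Cut the heads into blocks \textit{(Step A)}
\State Select blocks and label jobs at random \textit{(Step B)}
\State Link the selected blocks into new heads \textit{(Step C)}
\State Dispatch the labelled jobs into tails and separate assignments \textit{(Step D)}
\State Pair heads with tails of the same type, keeping unpaired ones as assignments
\State Delete repeated copies of jobs and return the $m$ most rewarding assignments
\end{algorithmic}
\end{algorithm}

\paragraph{Step A: cutting.}
Give both events of job $j$ weight $x_j\le1$. By \eqref{lp:heads}, the total weight is at most $4Rm$. Scan the events and close a slot whenever its weight reaches $1$. This gives $N\le5Rm$ slots of weight at most $2$, numbered $1,\dots,N$ in time order.

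A \emph{gap} of a head $h$ is the wait between two of its jobs that are consecutive in time. Its mass is $y_h$. Its \emph{length} is the number of the slot where it ends minus the number of the slot where it begins. All gaps together have mass at most $2Rm$. We can therefore fix $i<kR^2$ such that the gaps with length in $[L_i,L_{i+1})$ have mass at most $2\eps m/R$. Call these gaps \emph{medium}, shorter ones \emph{short}, and longer ones \emph{long}. Put $C_*=C_i$, and compute regions by Lemma~\ref{lem:regions} with $\delta=\delta_i$.

A head is \emph{bad} if it has a medium gap, or if one of its jobs or short gaps has its two ends in different regions. Otherwise it is \emph{good}. Write $x_j=g_j+b_j$ for the contributions of good and bad heads. Cut every good head at its long gaps. The pieces are \emph{blocks}, and each remembers its head. All events of a block lie in one region.

\paragraph{Step B: sampling.}
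Call job $j$ \emph{heavy} if $x_j\ge\eps$, and \emph{light} otherwise. For a region, let $Q$ be the set of heavy jobs with both events in it. The region has weight at most $2s(\delta_i)$, so $|Q|\le C_*$. Independently for each region, draw a collection from $\mu_Q$. Select those blocks of its good heads that meet $Q$. Also select each block with no heavy job independently, with probability equal to the mass of its head.

By \eqref{lp:local}, a heavy job $j$ lies in a selected block with probability exactly $g_j$. If it does not, give it the label \emph{solo} with probability $b_j/(1-g_j)$, or the label $(\tau,\ell)$ with probability $z_{\tau j\ell}/(1-g_j)$. Give a light job these labels with probabilities $b_j$ and $z_{\tau j\ell}$, independently of everything else. Each job gets at most one label, which \eqref{lp:job} makes possible. The sampling has two properties.
\begin{enumerate}[label=(P\arabic*)]
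\item Each block of a head $h$ is selected with probability $y_h$. The blocks are divided among independent experiments, each of which selects at most $C_*$ blocks.
\item Job $j$ gets label $(\tau,\ell)$ with probability $z_{\tau j\ell}$. The jobs are divided into groups of at most $C_*$ jobs, and the labels of different groups are independent.
\end{enumerate}
The groups in (P2) are the sets $Q$ and the remaining single jobs.

\paragraph{Step C: linking.}
Every long gap contains the boundary just after some slot whose number is a multiple of $L_{i+1}$. For each cut, choose such a boundary time $t$, and let $e$ be the cost of the part of the head before the cut. Call $(t,e)$ the \emph{checkpoint} of the cut. The block before the cut \emph{arrives} at it, and the block after it \emph{departs} from it.

The cuts with the same type and the same $t$ form a \emph{hub}. There are at most $KN/L_{i+1}$ hubs, and they have the following property.
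\begin{enumerate}[label=(P\arabic*),start=3]
\item The cuts in a hub have the same type, and their checkpoints can be listed so that both coordinates are non-decreasing.
\end{enumerate}
Put $U=C_*(Rk)^2$. Scan each hub in this order, and close a \emph{bucket} of cuts whenever its mass reaches $U$. For any two consecutive buckets, match as many selected blocks arriving in the first as possible to selected blocks departing from the second. These links arrange the selected blocks into sequences. Each maximal sequence is a new head.

\paragraph{Step D: dispatching.}
Give each solo job its own assignment. For each type $\tau$, we build tails on virtual drones called \emph{carriers}. We protect the LP flow with a safety stock, as in fluid approximations for scheduling \citep{bertsimas99}. Start with $m_\tau$ empty carriers at level $0$, and $\sigma=\lceil m^{2/3}\rceil$ further empty carriers at every level. Then sweep the events.
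\begin{itemize}
\item When a job $j$ with label $(\tau,\ell)$ is launched, give it to the first idle carrier at level $\ell$. If there is none, \emph{reject} $j$. In either case, reveal $\xi_{\tau j}$ only afterwards.
\item When $j$ lands, its carrier becomes idle at level $\ell+\xi_{\tau j}$. If $j$ was rejected and $\xi_{\tau j}>0$, create an empty carrier at that level instead.
\end{itemize}
A carrier whose jobs have true cost at most $r_\tau$ yields a $\tau$-tail. Any other carrier is \emph{overfull}. We split its jobs into separate assignments, opening a new one whenever the next job does not fit.

\subsection{Runtime and Feasibility}

\begin{lemma}\label{lem:feasible}
Algorithm~\ref{alg:1} runs in polynomial time and always returns a solution.
\end{lemma}

\begin{proof}
There are polynomially many plans, each LP has $n^{O(RC)}$ variables and constraints up to a constant factor, and all rounding steps take polynomial time.

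Suppose Step C links a block arriving at $(t,e)$ to a block departing from $(t',e')$. By (P3), they have the same type $\tau$, and $t\le t'$ and $e\le e'$. The first inequality shows that links go forward in time, so each sequence is compatible. The second shows, by induction, that the cost of a sequence through a block is at most the cost of that block's original head through the same block. This is at most $1-r_\tau$. All blocks of type $\tau$ avoid $F_\tau$, so the sequence is a $\tau$-head.

The jobs of a carrier are compatible and lie in $F_\tau$. Thus every set formed in lines 6 and 7 is an assignment. Line 8 makes the assignments disjoint and keeps at most $m$.
\end{proof}

\subsection{Approximation Factor}

We bound in turn the surplus caused by solo jobs, by linking, and by dispatching.

\begin{lemma}\label{lem:solo}
The expected number of solo jobs is at most $27\eps m$.
\end{lemma}

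\begin{proof}
Heads with a medium gap have mass at most $2\eps m/R$. Heads with a job joining different regions have mass at most $3\delta_iN\le15\eps m/R$.

A short gap joining different regions passes from some slot $u$ to a slot $u+1$ in another region. It begins with a landing in one of the $L_i$ slots up to and including $u$. There are at most $\delta_iN$ choices of $u$, and each slot has weight at most $2$. Heads with such a gap therefore have mass at most $2L_i\delta_iN\le10\eps m/R$.

Each head has at most $R$ jobs, so $\sum_jb_j\le27\eps m$.
\end{proof}

\begin{lemma}\label{lem:link}
Assume (P1) and (P3). If there are $\eta$ hubs and Step C forms $M_\tau$ heads of type $\tau$, then
\[
\E\sum_\tau(M_\tau-m_\tau)^+\le8\eps m+2U\eta+o(m).
\]
\end{lemma}

\begin{proof}
By (P1), the number of selected blocks in any fixed set of blocks is a sum of independent variables in $[0,C_*]$. Its variance is at most $C_*$ times its mean.

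A sequence starts either with the first block of an original head or with an unmatched departing block. The number of selected first blocks of type $\tau$ has mean at most $m_\tau$. Its expected excess over $m_\tau$ is thus at most $\sqrt{C_*m_\tau}$, and these terms sum to $o(m)$.

Consider a hub of mass $\rho$. Every bucket has mass less than $U+1$, and every bucket but the last has mass at least $U$. The first bucket has at most $2U$ selected departures in expectation. There are at most $\rho/U$ later buckets. For one of them, let $X$ count its selected departures, and let $X'$ count the selected arrivals of the preceding bucket. Then
\[
\E(X-X')^+\le(\E X-\E X')^++\sqrt{\operatorname{Var}X}+\sqrt{\operatorname{Var}X'}
\le1+2\sqrt{C_*(U+1)}\le\frac{4U}{Rk}.
\]
So the hub has at most $2U+4\rho/(Rk)$ unmatched departures in expectation. The masses $\rho$ sum to at most $2Rm$.
\end{proof}

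\begin{lemma}\label{lem:dispatch}
Assume (P2). Given that a job has label $(\tau,\ell)$, it is rejected with probability at most $\eps/\Lambda$. If Step D forms $M'_\tau$ tails and $M''_\tau$ separate assignments from the carriers of type $\tau$, then
\[
\E\big[(M'_\tau-m_\tau)^++M''_\tau\big]\le7\eps m_\tau+o(m).
\]
\end{lemma}

\begin{proof}
\emph{Rejections.} Fix $\tau$, $\ell$ and a time $t$. If job $j$ has a label $(\tau,\ell')$, put
\[
Y_j=\mathbf 1[t_j^R\le t,\ \ell'+\xi_{\tau j}=\ell]-\mathbf 1[t_j^L\le t,\ \ell'=\ell].
\]
Otherwise put $Y_j=0$. Let $Z=\sigma+m_\tau\mathbf 1_{\ell=0}+\sum_jY_j$. An accepted job changes the number of idle carriers at level $\ell$ by exactly $Y_j$. A rejected job changes it by at least $Y_j$, by the rule for creating carriers. So at least $Z$ carriers are idle at level $\ell$ just after time $t$.

Constraint \eqref{lp:flow} gives $\E Z\ge\sigma$. Moreover $|Y_j|\le1$, and $Y_j\ne0$ requires a label of type $\tau$ together with $t\in I_j$ or $\xi_{\tau j}>0$. By \eqref{eq:xi} and \eqref{lp:load},
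\[
\sum_j\E Y_j^2\le(\Lambda+1)m_\tau .
\]
Now fix a job $j$ and take $t=t_j^L-1$. Obtain $Z'$ from $Z$ by omitting the terms of $j$'s group. Then $Z'$ is independent of $j$'s label, its mean is at least $\sigma-C_*$, and its variance is at most $C_*(\Lambda+1)m_\tau$. Rejection of $j$ with label $(\tau,\ell)$ implies $Z\le0$, and hence $Z'\le C_*$. By Chebyshev's inequality, its conditional probability is at most
\[
\frac{2C_*(\Lambda+1)m}{(\sigma-2C_*)^2}\le\frac{\eps}{\Lambda},
\]
since $m>m_0$.

\emph{Number of carriers.} The rejection of $j$ is independent of $\xi_{\tau j}$. By \eqref{eq:xi} and \eqref{lp:load}, at most $(\eps/\Lambda)\Lambda m_\tau$ carriers are created in expectation. Hence $\E(M'_\tau-m_\tau)^+\le\eps m_\tau+(\Lambda+1)\sigma=\eps m_\tau+o(m)$.

\emph{Overfull carriers.} There are none if $r_\tau=0$, so let $r_\tau>0$. For a carrier, let $A$ and $\hat A$ be the sums of $a_{\tau j}$ and of $\xi_{\tau j}$ over its jobs. Let $\Phi$ be the sum of $(A-\hat A)^2$ over all carriers. A carrier is chosen before $\xi_{\tau j}$ is revealed, so accepting $j$ raises $\Phi$ by $\operatorname{Var}\xi_{\tau j}$ in conditional expectation. At the end, therefore, $\E\Phi\le\Lambda m_\tau\le2k^5m_\tau$.

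An overfull carrier of true cost $w$ has $A=2k^5w/r_\tau>2k^5$ and $\hat A\le\Lambda$. Thus $A-\hat A\ge A/(2k^2)=k^3w/r_\tau$. Any two consecutive assignments split from it cost more than $1$ together, so their number is at most
\[
2w+1\le3(w/r_\tau)^2\le3(A-\hat A)^2/k^6 .
\]
It follows that $\E M''_\tau\le3\E\Phi/k^6\le6\eps m_\tau$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $f$ and every $\eps'>0$, there is a randomized polynomial-time algorithm that, on any $f$-hyperfinite instance of MDSP, returns a solution of expected reward at least $(1-\eps')\OPT$. In particular, for fixed $\kappa$, MDSP has a randomized PTAS on each class in Lemma~\ref{lem:classes}.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:1} with $\eps\le\eps'/64$. By Lemmas~\ref{lem:small} and~\ref{lem:feasible}, we need only bound the reward when $m>m_0$. Let $M$ be the number of assignments before line 8, and let $P$ be the reward of the distinct jobs in them.

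\emph{Reward collected.} A heavy job lies in a selected block or has a label with probability exactly $v_j$. Now let $j$ be light. Two distinct blocks containing $j$ lie in the same region and come from different heads that share $j$. If both blocks contain heavy jobs, they are never selected together. Otherwise they are selected independently. The label of $j$ is independent of all blocks. By Bonferroni's inequality, $j$ lies in a selected block or has a label with probability at least
\[
v_j-\tfrac12g_j^2-g_j(v_j-g_j)\ge(1-g_j)v_j\ge(1-\eps)v_j .
\]
By Lemma~\ref{lem:dispatch}, any job $j$ is rejected with probability at most $\eps v_j$. Together with Lemma~\ref{lem:lp}, this gives
\[
\E P\ge(1-2\eps)\sum_jp_jv_j\ge(1-6\eps)\OPT .
\]

\emph{Surplus.} There are $\eta\le5KRm/L_{i+1}$ hubs, so \eqref{eq:scales} gives $2U\eta\le\eps m$. Type $\tau$ contributes $\max(M_\tau,M'_\tau)+M''_\tau$ assignments. The bound on $\sum_\tau m_\tau$ and Lemmas~\ref{lem:solo}, \ref{lem:link} and~\ref{lem:dispatch} yield
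\[
\E(M-m)^+\le(7+27+9+14)\eps m+o(m)\le58\eps m .
\]

\emph{Keeping the best $m$.} If $M>m$, the $m$ assignments kept form a solution, so the least rewarding of them earns at most $\OPT/m$. The same bound holds for each discarded assignment. The expected reward returned is therefore at least
\[
\E P-\frac{\OPT}{m}\,\E(M-m)^+\ge(1-64\eps)\OPT. \qedhere
\]
\end{proof}

\section{An Approximation Scheme for Unit Cost MDSP (Arbitrary $m$)}
\label{sec:4}

The exact unit-cost algorithm of \cite{anupam23} takes $O(n^{4m})$ time. When $m$ is part of the input, the problem is NP-hard, since it contains the problem of partitioning an interval graph into independent sets of bounded size \citep{bodlaender95}.

Property (P3) treats time and energy symmetrically. In Section~\ref{sec:3}, a hub fixed the time and was sorted by energy. When there are few distinct costs, a hub can fix the energy and be sorted by time. No assumption on the route is then needed.

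\begin{theorem}\label{thm:unit}
For every fixed $\kappa$, MDSP with at most $\kappa$ distinct job costs has a randomized PTAS, for arbitrary intervals, rewards and $m$. In particular, unit-cost MDSP has one.
\end{theorem}

\begin{proof}
Constants may now depend on $\kappa$. Put $C=C_*=1$, and change Algorithm~\ref{alg:1} as follows.
\begin{itemize}
\item Cut every head at every gap, so that blocks are single jobs. No head is bad.
\item Each job $j$ independently takes at most one role. It is selected as a block of the head $h\ni j$ with probability $y_h$, or gets the label $(\tau,\ell)$ with probability $z_{\tau j\ell}$. This is possible by \eqref{lp:job}, and it gives (P1) and (P2).
\item The checkpoint of the cut after job $j$ is $(t_j^R+\frac12,e)$, where $e$ is the cost of the head up to that cut. Cuts with the same type and the same $e$ form a hub. This gives (P3).
\end{itemize}
Each $e$ is a sum of at most $R$ costs, so there are at most $K(R+1)^\kappa$ hubs. Hence $2U\eta\le\eps m$ for $m>m_0$. Lemmas~\ref{lem:split}--\ref{lem:plan}, \ref{lem:lp}, \ref{lem:feasible}, \ref{lem:link} and~\ref{lem:dispatch} hold with the same proofs. There are no solo jobs, and job $j$ takes a role with probability exactly $v_j$. The calculation in Theorem~\ref{thm:main} again gives expected reward at least $(1-64\eps)\OPT$.
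\end{proof}

\section{Conclusion}
\label{sec:5}

We have given a randomized PTAS for MDSP with arbitrary costs on planar and, more generally, hyperfinite instances. We have also given one for a bounded number of distinct costs on arbitrary instances. Both use only the given $m$ drones and the given battery capacity.

Our theorems do not cover instances that have both unrestricted costs and unrestricted route graphs. The exponents in our running times also grow very quickly with $1/\eps$, and it would be interesting to make them independent of $\eps$. Two further directions are drones with different batteries, and minimizing the number of drones needed to serve every job on a planar route.

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(1990)]{alon90}
Alon, N., Seymour, P., and Thomas, R. (1990). A separator theorem for nonplanar graphs. \emph{Journal of the AMS}, 3.

\bibitem[Anupam et~al.(2023)]{anupam23}
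Anupam, S., Lu, N., and Sragow, J. (2023). Algorithms for multiple drone-delivery scheduling problem (MDSP). arXiv:2306.10368.

\bibitem[Bertsimas and Gamarnik(1999)]{bertsimas99}
Bertsimas, D. and Gamarnik, D. (1999). Asymptotically optimal algorithms for job shop scheduling and packet routing. \emph{Journal of Algorithms}, 33.

\bibitem[Betti~Sorbelli et~al.(2022)]{sorbelli22}
Betti~Sorbelli, F., Cor\`o, F., Das, S.~K., Palazzetti, L., and Pinotti, C.~M. (2022). Greedy algorithms for scheduling package delivery with multiple drones. In \emph{ICDCN}.

\bibitem[Bodlaender and Jansen(1995)]{bodlaender95}
Bodlaender, H.~L. and Jansen, K. (1995). Restrictions of graph partition problems. Part I. \emph{Theoretical Computer Science}, 148.

\bibitem[Chekuri and Khanna(2000)]{chekuri00}
Chekuri, C. and Khanna, S. (2000). A PTAS for the multiple knapsack problem. In \emph{SODA}.

\bibitem[Doron-Arad et~al.(2021)]{doron21}
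Doron-Arad, I., Kulik, A., and Shachnai, H. (2021). An APTAS for bin packing with clique-graph conflicts. In \emph{WADS}.

\bibitem[Doron-Arad and Shachnai(2023)]{doron23}
Doron-Arad, I. and Shachnai, H. (2023). Approximating bin packing with conflict graphs via maximization techniques. arXiv:2302.10613.

\bibitem[Elek(2007)]{elek07}
Elek, G. (2007). The combinatorial cost. \emph{L'Enseignement Math\'ematique}, 53.

\bibitem[Fernandez de la Vega and Lueker(1981)]{vega81}
Fernandez de la Vega, W. and Lueker, G.~S. (1981). Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica}, 1.

\bibitem[Fleischer et~al.(2011)]{fleischer11}
Fleischer, L., Goemans, M.~X., Mirrokni, V.~S., and Sviridenko, M. (2011). Tight approximation algorithms for maximum separable assignment problems. \emph{Mathematics of Operations Research}, 36.

\bibitem[Golumbic and Rotics(2000)]{golumbic00}
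Golumbic, M.~C. and Rotics, U. (2000). On the clique-width of some perfect graph classes. \emph{International Journal of Foundations of Computer Science}, 11.

\bibitem[Heath and Rosenberg(1992)]{heath92}
Heath, L.~S. and Rosenberg, A.~L. (1992). Laying out graphs using queues. \emph{SIAM Journal on Computing}, 21.

\bibitem[Jana and Mandal(2022)]{jana22}
Jana, S. and Mandal, P.~S. (2022). Approximation algorithms for drone delivery scheduling problem. arXiv:2211.06636.

\bibitem[Jana and Mandal(2026)]{jana26}
Jana, S. and Mandal, P.~S. (2026). Approximating energy-constrained drone delivery packing problem for last-mile logistics. arXiv:2604.23015.

\bibitem[Jansen(1999)]{jansen99}
Jansen, K. (1999). An approximation scheme for bin packing with conflicts. \emph{Journal of Combinatorial Optimization}, 3.

\bibitem[Kellerer(1999)]{kellerer99}
Kellerer, H. (1999). A polynomial time approximation scheme for the multiple knapsack problem. In \emph{RANDOM-APPROX}.

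\bibitem[Li and Yuan(2013)]{li13}
Li, J. and Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. In \emph{STOC}.

\bibitem[Lipton and Tarjan(1980)]{lipton80}
Lipton, R.~J. and Tarjan, R.~E. (1980). Applications of a planar separator theorem. \emph{SIAM Journal on Computing}, 9.

\bibitem[Romero et~al.(2019)]{romero19}
Romero, M., Wrochna, M., and \v{Z}ivn\'y, S. (2019). Pliability and approximating Max-CSPs. arXiv:1911.03204.

\bibitem[Sherali and Adams(1990)]{sherali90}
Sherali, H.~D. and Adams, W.~P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3.

\end{thebibliography}
\end{document}
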